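# Every Trade-off Between Labeled and Unlabeled Data Occurs in Agnostic Adversarially Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much unlabeled data it costs to save labels in adversarially robust PAC learning. Let $\eta$ be the optimal robust error in the class. Attias, Hanneke and Mansour showed that in the realizable case, and for error $3\eta+\epsilon$, labels can be saved using no more data than supervised learning requires. We show that this does not extend to error $\alpha\eta+\epsilon$ for any $\alpha<3/2$. In this range, *every* monotone trade-off between labeled and unlabeled examples is, up to constant factors, the sample complexity of some class of finite VC dimension under $\ell_2$ perturbations in the plane. In particular, the unlabeled cost of saving labels is not bounded by any function of the VC dimension or of the supervised sample complexity.

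We also give a matching upper bound. Suppose the robust shattering dimension is $s$ and at most $K$ points can be robustly classified by members of the class. Then $\tilde O(s/\epsilon^2)$ labeled and $\tilde O(s\log K/\epsilon)$ unlabeled examples suffice for error $\eta+\epsilon$. Both quantities are optimal in the worst case, up to logarithmic factors.

## 1 Introduction

A classifier is robustly correct on an example if it predicts the right label on every allowed perturbation of it. Whether a classifier is constant on a perturbation set can be checked without a label, which makes unlabeled data a natural resource for robust learning.

Attias, Hanneke and Mansour [2] made this precise in the distribution-free PAC model. They showed that a semi-supervised learner can need far fewer labels than a supervised one. They also showed that the saving is free, in that the unlabeled sample need only be as large as a supervised sample. Both statements hold in the realizable case, and in the agnostic case if one accepts three times the optimal error. We ask whether the second statement survives a stronger guarantee. If the error must be close to optimal, how much unlabeled data does it cost to save labels?

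We use the model of [2]. There is a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and a perturbation function $\mathcal U:\mathcal X\to2^{\mathcal X}$ with $x\in\mathcal U(x)$. The learner receives $m_u$ unlabeled and $m_l$ labeled examples from an unknown distribution. It must achieve robust error $\alpha\eta+\epsilon$, where $\eta$ is the best robust error in $\mathcal H$. The sample complexity is the *set* of pairs $(m_u,m_l)$ for which this is possible.

This set obeys two obvious constraints: a learner can ignore examples, and it can ignore labels. We prove that for $\alpha<3/2$ there are no other constraints, up to constant factors.

**Background.** Two dimensions introduced by Montasser, Hanneke and Srebro [13] are central in [2].

**Definition 1.1 ($\mathrm{VC}_{\mathcal U}$-dimension).** $\mathrm{VC}_{\mathcal U}(\mathcal H)$ is the largest number of points such that, for each labeling of them, some $h\in\mathcal H$ is robustly correct on all of them.

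**Definition 1.2 ($\mathrm{RS}_{\mathcal U}$-dimension).** Examples $(x,0)$ and $(x',1)$ form a *conflicting pair* if $\mathcal U(x)\cap\mathcal U(x')\ne\emptyset$. A sequence of conflicting pairs is *shattered* if, for each choice of one example from every pair, some $h\in\mathcal H$ is robustly correct on all chosen examples. The robust shattering dimension $\mathrm{RS}_{\mathcal U}(\mathcal H)$ is the largest length of a shattered sequence.

For $\alpha=3$, the learner of [2, Theorem 5.1] uses $\tilde O((\mathrm{VC}_{\mathcal U}+\log\frac1\delta)/\epsilon^2)$ labels. Its unlabeled sample size is the supervised agnostic sample complexity at parameters $(\epsilon/3,\delta/2)$. By Hanneke and Shaeiri [8], this is $O((\mathrm{VC}+\log\frac1\delta)/\epsilon^2)$. For $\alpha=1$, [2, Theorem 5.2] states a lower bound of $\Omega(\mathrm{RS}_{\mathcal U}/\epsilon^2)$ labels, and no saving over supervised learning is shown there.

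**Main contributions.**

- In Section 3 we construct, for any $n$ and any multiple $N$ of $n$, a class whose supervised sample complexity is $\Theta(n)$ and which is learnable with $\alpha=1$ from $O(1)$ labels. For every $\alpha<3/2$, reducing the labels below a constant fraction of $n$ requires $\Omega(N)$ unlabeled examples. The hard distributions have noiseless labels. See Table 1.

- In Section 4 we give a learner with $\alpha=1$ for every class on a finite domain. It uses $\tilde O(\mathrm{RS}_{\mathcal U}/\epsilon^2)$ labels, which matches the bound stated in [2], and $\tilde O(\mathrm{RS}_{\mathcal U}\log K/\epsilon)$ unlabeled examples. Here $K\le|\mathcal X|$ counts the points that some hypothesis classifies robustly. We show that this unlabeled sample size is necessary in the worst case.

- In Section 5 we prove the main result. Every set of pairs that obeys the two obvious constraints is, up to a constant dilation, the sample complexity of a single class for all $1\le\alpha<3/2$. The class has finite VC dimension, $\mathrm{VC}_{\mathcal U}=0$ and $\mathrm{RS}_{\mathcal U}\le1$, and the perturbation sets are unit discs.

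| Robust error | Unlabeled examples | Labels |
|---|---|---|
| $\eta+\epsilon$ | none | $\Theta(n)$ |
| $\alpha\eta+\epsilon$, $\ 1\le\alpha<3/2$ | up to a small constant times $N$ | $\Theta(n)$ |
| $\eta+\epsilon$ | $O(N)$ | $O(1)$ |
| $3\eta+\epsilon$ (by [2, 8]) | $O(n)$ | $O(1)$ |

*Table 1: The class of Section 3, for fixed small $\epsilon,\delta$. Its VC dimension is at most $n+1$, while $N$ is arbitrarily large.*

**Related work.** *Adversarially robust learning.* VC classes are robustly learnable [13], with sample complexity linear in the VC dimension [8, 12]. Supervised robust learnability is characterized in [14]. The work closest to ours is [2]. Ashtiani, Pathak and Urner [1] give a simpler factor-3 semi-supervised learner in a model with tolerance. In both papers the unlabeled sample size is that of a supervised learner.

*Semi-supervised (non-robust) learning.* Unlabeled data does not improve the distribution-free minimax rates of standard PAC learning. It can help on restricted families of distributions [5, 7]. Dughmi and Pour [6] use quadratically more unlabeled data to save labels against a benchmark that depends on the marginal. Our trade-offs concern the minimax sample complexity over all distributions.

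*Techniques.* Our construction uses two devices from [13]: overlapping perturbation sets, and adversarial examples private to one hypothesis. The threshold $3/2$ appears, with overlapping pairs, in [2, Theorem 5.3]. We add a parity constraint between pairs, which is the Popescu–Rohrlich box [15] for the CHSH game [4].

Our learner builds a list from unlabeled data by guessing subsamples and labels, following Hopkins, Kane, Lovett and Mahajan [10]. It uses smooth boosting [17], applied to the robust loss as in [13]. The setting of its weak learner resembles semi-verified learning [3]. The analysis of that weak learner combines fractional matchings with the chain-rule argument of correlation rounding [16] and an entropy form of Sauer's lemma [9].

## 2 Preliminaries

The robust loss of $f$ on $(x,y)$ is $\ell_{\mathcal U}(f;x,y)=\sup_{z\in\mathcal U(x)}\mathbb I[f(z)\ne y]$. We call $f$ *robustly correct* on $(x,y)$ if this loss is zero. For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, write
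$$\mathrm R_{\mathcal U}(f;\mathcal D)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell_{\mathcal U}(f;x,y),\qquad \eta=\inf_{h\in\mathcal H}\mathrm R_{\mathcal U}(h;\mathcal D).$$
As usual, losses are assumed measurable. Learners may be improper and randomized.

**Definition 2.1 (Sample complexity).** Fix $\epsilon,\delta\in(0,1)$ and $\alpha\ge1$. The set $\mathcal M_\alpha(\mathcal H)$ consists of the integer pairs $(m_u,m_l)$, with $m_u\ge0$ and $m_l\ge1$, for which some learner has the following guarantee. For every $\mathcal D$, given independent samples from $\mathcal D_{\mathcal X}^{m_u}$ and $\mathcal D^{m_l}$, its output has robust risk at most $\alpha\eta+\epsilon$ with probability at least $1-\delta$.

**Definition 2.2 (Monotone set).** A set $M$ of such pairs is *monotone* if
$$(m_u,m_l)\in M,\quad m_l'\ge m_l,\quad m_u'+m_l'\ge m_u+m_l\quad\Longrightarrow\quad(m_u',m_l')\in M.$$

Every $\mathcal M_\alpha(\mathcal H)$ is monotone, and $\mathcal M_1(\mathcal H)\subseteq\mathcal M_\alpha(\mathcal H)$.

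**Stable points.** Let $\mathrm{St}(h)$ be the set of $x$ such that $h$ is constant on $\mathcal U(x)$, and let $\mathrm{St}(\mathcal H)=\bigcup_{h\in\mathcal H}\mathrm{St}(h)$. For a set $\Gamma\subseteq\mathcal X$, write $\mathcal U(\Gamma)=\bigcup_{x\in\Gamma}\mathcal U(x)$.

**Selection from a list.** The following is Hoeffding's inequality with a union bound.

**Fact 2.3.** Let $\mathcal L$ be a finite list of predictors, independent of a labeled sample of size at least $\frac8{\epsilon^2}\ln\frac{4|\mathcal L|}\delta$. With probability at least $1-\delta/2$, a minimizer of the empirical robust risk over $\mathcal L$ has robust risk within $\epsilon/2$ of the best in $\mathcal L$.

Entropy $H(\cdot)$, mutual information $I(\cdot\,;\cdot)$ and $\log$ are in base 2. The notation $\tilde O$ hides factors polylogarithmic in the dimensions, $1/\epsilon$ and $1/\delta$. It hides no dependence on the number of stable points.

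## 3 Warm-up: a single threshold

In this section $\mathcal X=\mathbb R^2$ and $\mathcal U(x)$ is the closed unit disc centered at $x$. We build a class in which a learner has two ways to succeed. It can read $n$ hidden bits from the labels, or it can read $N$ other hidden bits from the unlabeled data.

**Cells.** For $j=1,2,\dots$, *cell* $j$ is the strip $[10j-5,10j+5)\times\mathbb R$. A cell contains finitely many *marked points*, each with a *side* $b\in\{0,1\}$. On side $b$ there are:

- one *anchor* $a_{j,b}=(10j,\,4b-2)$;
- some *data points* of the form $(10j+\zeta,\,b-\frac12)$, with $\zeta\in[0,\frac12]$.

On a cell we use two classifiers. *Rule 1* predicts $1$ exactly above height $-3/4$, and *rule 0* predicts $1$ exactly above height $3/4$. The following facts are immediate from the coordinates.

- **(G1)** The disc of every data point of cell $j$ contains $(10j,0)$. The disc of every marked point of side $b$ in cell $j$ contains $(10j,2b-1)$.
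- **(G2)** Discs of marked points of opposite sides intersect only when both are data points of the same cell.
- **(G3)** Label the marked points by their sides. Rule $b$ is robustly correct on both anchors and on all data points of side $b$. It predicts $b$ at the data points of both sides.

**Definition 3.1 (Gadget).** Let $n$ and $s$ divide $N$. An *$(n,N,s)$-gadget* consists of $N$ cells. They are partitioned into $n$ equal *blocks* and, separately, into $s$ equal *groups*. Let $i(j)\in[n]$ denote the block of cell $j$.

A *key* for cell $j$ assigns a bit $\kappa(k)$ to each other cell $k$ in the group of $j$. Cell $j$ has a distinct data point $x(j,b,\kappa)$ for every side $b$ and key $\kappa$.

A *configuration* $\omega=(b_j,\kappa_j)_j$ chooses a side and a key for every cell, subject to
$$\kappa_j(k)\oplus\kappa_k(j)=b_jb_k\qquad\text{for all distinct }j,k\text{ in the same group.}\tag{1}$$
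For $\sigma\in\{0,1\}^n$, define
$$\Gamma_{\sigma,\omega}=\{\text{anchors of the gadget}\}\ \cup\ \{x(j,b_j,\kappa_j):\ b_j=\sigma_{i(j)}\}.$$

**Definition 3.2 (Class generated by gadgets).** Place finitely or countably many gadgets on disjoint sets of cells. For a finite bit string $\sigma$, padded with zeros, let $g_\sigma$ follow rule $\sigma_{i(j)}$ on every cell $j$ of every gadget, and predict $0$ elsewhere.

Give each triple (gadget, $\sigma$, $\omega$) a countable dense *private set* $\Pi\subset\mathbb R^2$. Choose these sets pairwise disjoint and avoiding all marked points; suitable cosets of $\mathbb Q^2$ will do. The hypothesis $h_{\sigma,\omega}$ is $g_\sigma$ with its value flipped on $\Pi\setminus\mathcal U(\Gamma_{\sigma,\omega})$. The *generated class* consists of all these hypotheses.

Constraint (1) serves two purposes. It makes two conflicting pairs in one group impossible to shatter, which keeps $\mathrm{RS}_{\mathcal U}$ small. Yet in a random configuration, the sides and keys of all other cells reveal nothing about the side of a given cell.

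**Proposition 3.3.** Let $\mathcal H$ be generated by gadgets that each have at most $s$ groups.

1. $\mathrm{St}(h_{\sigma,\omega})=\Gamma_{\sigma,\omega}$. Also, $g_\sigma$ is robustly correct wherever $h_{\sigma,\omega}$ is.
2. $\mathrm{VC}_{\mathcal U}(\mathcal H)=0$ and $\mathrm{RS}_{\mathcal U}(\mathcal H)\le s$.
3. If every gadget has at most $n$ blocks, then $\mathrm{VC}(\mathcal H)\le n+1$.

All our lower bounds use the following parameters:
$$1\le\alpha<\tfrac32,\qquad\gamma=\tfrac32-\alpha,\qquad 0<\epsilon,\delta\le\frac\gamma{10},\qquad c=\frac{\gamma^2}{100\,\epsilon}.\tag{2}$$

**Theorem 3.4.** Assume (2), and let $\mathcal H$ be generated by a collection that contains an $(n,N,s)$-gadget. Every $(m_u,m_l)\in\mathcal M_\alpha(\mathcal H)$ satisfies
$$m_l>cn\qquad\text{or}\qquad m_u+m_l>cN.$$
This holds even if the learner need only succeed when some $h\in\mathcal H$ has zero 0-1 error and robust error at most $10\epsilon/\gamma$.

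Together with the learner of the next section, this gives the separation in Table 1. (Proofs for this section are in Appendix A.)

**Corollary 3.5.** Fix parameters as in (2), and let $n$ divide $N$. There is a finite class with $\mathrm{VC}\le n+1$, $\mathrm{VC}_{\mathcal U}=0$ and $\mathrm{RS}_{\mathcal U}\le1$ such that:

1. Its supervised sample complexity is $\Theta(n)$, both for factor $1$ and for factor $\alpha$.
2. It is learnable with factor $1$ from $O(1)$ labeled and $O(N)$ unlabeled examples.
3. Every factor-$\alpha$ learner with at most $cn/2$ labels needs more than $cN/2$ unlabeled examples.

The implied constants depend only on $\alpha,\epsilon,\delta$.

## 4 Near-optimal sample complexity with finitely many stable points

We return to arbitrary $\mathcal X,\mathcal U,\mathcal H$. Throughout this section, $s\ge1$ and $K\ge2$ are integers with
$$\mathrm{RS}_{\mathcal U}(\mathcal H)\le s,\qquad|\mathrm{St}(\mathcal H)|\le K.$$
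We replace each unlabeled point outside $\mathrm{St}(\mathcal H)$ by a symbol $\bot$, and put $V=\mathrm{St}(\mathcal H)\times\{0,1\}$.

The main ingredient is a weak learner. It receives a few examples from a realizable distribution $P$, together with many unlabeled points of which only a $\beta$ fraction need come from $P$.

**Definition 4.1.** Let $\mu$ be a distribution on $\mathrm{St}(\mathcal H)\cup\{\bot\}$ and $P$ a distribution on $V$. The pair $(\mu,P)$ is *$\beta$-admissible* if $\beta P_{\mathcal X}\le\mu$ pointwise and some $h\in\mathcal H$ is robustly correct on the support of $P$.

**Lemma 4.2 (Weak learner).** For each $\beta\in(0,\frac12]$ there are integers
$$4\le q=O\Big(s\log\frac1\beta\Big),\qquad u=O\Big(\frac{q\log K}{\beta}\Big),$$
and a randomized learner $\mathcal W$ with the following property. For every $\beta$-admissible $(\mu,P)$ and independent $X\sim\mu^u$, $Z\sim P^q$,
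$$\mathbb E\,\mathrm R_{\mathcal U}(\mathcal W(X,Z);P)\le\tfrac1{16}.$$

> **Algorithm 1: List and select**
>
> **Input:** unlabeled examples, labeled examples, and $\epsilon,\delta$.
>
> **Parameters:** $T=\lceil\log_{4/3}(4/\epsilon)\rceil$, $\ \beta=\epsilon/(12T)$, $\ \rho=\lceil4\ln(2T/\delta)\rceil$. Take $q,u,\mathcal W$ from Lemma 4.2, and let $m_0=\lceil2q/\beta\rceil$.
>
> 1. For $t=1,\dots,T$, initialize $\mathcal L_t$ with the constant predictor $0$, and repeat $\rho$ times:
>    - Draw a fresh sample $X$ of $u$ unlabeled points, a fresh *pool* of $m_0$ unlabeled points, and a random seed for $\mathcal W$.
>    - For every sequence of $q$ pool points other than $\bot$, and every labeling $Z$ of it, add $\mathcal W(X,Z)$ to $\mathcal L_t$.
> 2. Let $\mathcal L=\{\mathrm{Majority}(f_1,\dots,f_T):f_t\in\mathcal L_t\}$.
>
> **Output:** a member of $\mathcal L$ with the smallest robust error on the labeled sample.

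**Algorithm motivation.** It is enough to be robustly correct on almost all examples on which the optimal hypothesis is robustly correct. These examples form a realizable part of the distribution, but the learner cannot tell which examples they are. Lemma 4.2 says that it only has to identify $q$ of them per round, where $q$ does not depend on $K$. The algorithm tries every possibility and uses the labels to choose among the results.

**Algorithm outline and guarantees.** To prove Lemma 4.2 we place a prior on $(\mu,P)$ and consider the predictive distribution of the next example. If no predictor is good for it, then it carries a large fractional matching of conflicting pairs. Since $\mathrm{RS}_{\mathcal U}\le s$, a batch of $O(s)$ further examples then gives a constant amount of information about the next example. On the other hand, after a suitable number of unlabeled points, all the batches together give only $O(\log\frac1\beta)$ bits. So a good predictor exists after $O(\log\frac1\beta)$ batches.

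Boosting appears only in the analysis, where it identifies a good member of $\mathcal L$. (Full proofs are in Appendix B.)

**Lemma 4.3 (List).** Steps 1 and 2 use
$$m_u=O\Big(\frac{s\log K}\epsilon\,\log^3\frac2\epsilon\,\log\frac2{\epsilon\delta}\Big)$$
unlabeled examples, and $\log|\mathcal L|=O(s\log^3\frac{2s}\epsilon+\log\frac1\delta)$. For every $\mathcal D$, with probability at least $1-\delta/2$, some member of $\mathcal L$ has robust risk at most $\eta+\epsilon/2$.

Combining this with Fact 2.3 gives the upper bound.

**Theorem 4.4.** With probability at least $1-\delta$, Algorithm 1 has robust risk at most $\eta+\epsilon$, using
$$m_l=O\Big(\frac s{\epsilon^2}\log^3\frac{2s}\epsilon+\frac{\log\frac1\delta}{\epsilon^2}\Big),\qquad m_u=\tilde O\Big(\frac{s\log K}\epsilon\Big).$$

The label bound is optimal in the worst case, up to logarithmic factors. Indeed, for $\mathcal U(x)=\{x\}$ we have $\mathrm{RS}_{\mathcal U}=\mathrm{VC}$, and the classical $\Omega(\mathrm{VC}/\epsilon^2)$ lower bound uses a fixed marginal [11, Chapter 3]. The next theorem matches the unlabeled bound.

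**Theorem 4.5.** Assume (2). Let $s,L,n$ be positive integers such that $L\ge\log s$ and $n$ divides $sL$, and put $K=2^{3L}$. There is a class with $\mathrm{RS}_{\mathcal U}\le s$, $\ |\mathrm{St}(\mathcal H)|\le K$ and $\mathrm{VC}\le n+1$ for which every factor-$\alpha$ learner satisfies
$$m_l\le\frac{\gamma^2n}{200\,\epsilon}\quad\Longrightarrow\quad m_u>\frac{\gamma^2\,s\log K}{600\,\epsilon}.$$

The premise covers the label budget of Theorem 4.4 once $n$ exceeds a threshold of order $\tilde O(s/(\gamma^2\epsilon))$. That threshold does not depend on $K$.

## 5 Arbitrary trade-offs

We now combine gadgets of all sizes. The result is easiest to state in terms of the total number of examples, labeled and unlabeled. (Proofs for this section are in Appendix C.)

**Theorem 5.1.** Let $\varphi:\{1,2,\dots\}\to\{1,2,\dots\}$ be non-increasing. There is a countable class $\mathcal H_\varphi$ on $\mathbb R^2$, with unit discs as perturbation sets, such that
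$$\mathrm{VC}_{\mathcal U}(\mathcal H_\varphi)=0,\qquad\mathrm{RS}_{\mathcal U}(\mathcal H_\varphi)\le1,\qquad\mathrm{VC}(\mathcal H_\varphi)\le\varphi(1)+1,$$
and the following hold for every integer $t\ge1$.

1. For all $\epsilon,\delta$, robust error $\eta+\epsilon$ is achievable with
$$m_u=\tilde O\Big(\frac t\epsilon\Big),\qquad m_l=O\Big(\frac{\varphi(t)+\log^3\frac2\epsilon+\log\frac1\delta}{\epsilon^2}\Big).$$
The hidden factors do not depend on $t$ or $\varphi$.
2. Under (2), every $(m_u,m_l)\in\mathcal M_\alpha(\mathcal H_\varphi)$ with $m_u+m_l\le ct$ has $m_l>c\,\varphi(t)$.

Since every sample complexity set is monotone, the next theorem determines which sets can occur, up to constant factors.

**Theorem 5.2.** For every nonempty monotone set $M$ there is a class $\mathcal H$ as in Theorem 5.1 with the following property. For all parameters satisfying (2),
$$(m_u,m_l)\in M\ \Longrightarrow\ (Cm_u,Cm_l)\in\mathcal M_1(\mathcal H)\subseteq\mathcal M_\alpha(\mathcal H),$$
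$$(m_u,m_l)\in\mathcal M_\alpha(\mathcal H)\ \Longrightarrow\ (Cm_u,Cm_l)\in M.$$
Here $C$ is an integer that depends only on $\alpha,\epsilon,\delta$, and not on $M$.

For example, up to constant factors, one class is learnable exactly when $m_l(m_l+m_u)\ge n^2$. Another has supervised sample complexity $\Theta(n)$, and for large $k\le n$, cutting its labels to $n/k$ requires a number of unlabeled examples equal to $n$ times a tower of height $\Theta(k)$. For $\alpha=3$, both classes are learnable from $O(1)$ labels and $O(n)$ unlabeled examples [2, 8].

Our results are information-theoretic, and Algorithm 1 is not efficient. The perturbation sets in our examples are standard, but the hypotheses are not, since they are modified on dense sets.

**Open question.** Which trade-offs occur under $\ell_p$ perturbations for semialgebraic classes of bounded description complexity?

## A Proofs for Section 3

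**Proof of Proposition 3.3.** *Part 1.* Write $h=h_{\sigma,\omega}$ and $\Gamma=\Gamma_{\sigma,\omega}$. On $\mathcal U(\Gamma)$ we have $h=g_\sigma$. By (G3), $h$ is constant on the disc of each $x\in\Gamma$, and its value there is the side of $x$.

Conversely, suppose $h\equiv b$ on $\mathcal U(x)$. We first show that $\mathcal U(x)\subseteq\mathcal U(\Gamma)$. Otherwise, since $\mathcal U(\Gamma)$ is closed, $\mathcal U(x)\setminus\mathcal U(\Gamma)$ contains a nonempty open set on which $g_\sigma$ is constant. This open set meets both the private set and its complement. So $h$ takes both values on it, a contradiction.

Hence $\mathcal U(x)$ is covered by the discs of the points of $\Gamma$ of side $b$. It meets the discs of at most one cell, and a cell has at most two such points. A unit circle meets a unit disc with a different center in an arc of angle less than $\pi$, so two such discs cannot cover it. Thus $x\in\Gamma$.

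The claim about $g_\sigma$ follows because $h=g_\sigma$ on $\mathcal U(\Gamma)$.

*Part 2.* By Part 1, a hypothesis can be robustly correct only on a marked point labeled by its side. Hence $\mathrm{VC}_{\mathcal U}=0$.

Suppose $s+1$ conflicting pairs are shattered. By (G2), each pair consists of two data points of one cell. Some hypothesis is stable on a point of every pair, so all these cells belong to one gadget. Therefore two of the pairs lie in cells $j,k$ of the same group.

Some hypothesis is stable on the side-0 point of the first pair and on the side-1 point of the second. A hypothesis is stable on at most one data point per cell, so $j\ne k$.

Write the two pairs as $\{x(j,b,\kappa^b)\}_{b\in\{0,1\}}$ and $\{x(k,b',\tilde\kappa^{b'})\}_{b'\in\{0,1\}}$. For each of the four choices of $(b,b')$, shattering gives a configuration containing both chosen points. By (1),
$$\kappa^b(k)\oplus\tilde\kappa^{b'}(j)=bb'\qquad\text{for all }b,b'\in\{0,1\}.$$
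Adding the four equations modulo 2 gives $0=1$, a contradiction.

*Part 3.* Fix $d$ points. At most $d$ hypotheses have a private set containing one of them. Every other hypothesis agrees on these points with some $g_\sigma$, $\sigma\in\{0,1\}^n$. So there are at most $2^n+d$ patterns, which is less than $2^d$ when $d\ge n+2$. ∎

**Proof of Theorem 3.4.** Suppose a factor-$\alpha$ learner has $m_l\le cn$ and $m_u+m_l\le cN$. Put $p=10\epsilon/\gamma\le1$, so that $pc=\gamma/10$.

*The distribution.* Work in the given gadget. Draw $\sigma\in\{0,1\}^n$ and all sides $b_j$ independently and uniformly. For each pair $\{j,k\}$ in a common group, independently choose one of the two solutions of (1) uniformly. This defines $\omega$. Write $x_j=x(j,b_j,\kappa_j)$.

With probability $1-p$, the distribution $\mathcal D$ outputs a fixed anchor of the gadget, labeled by its side. With probability $p$ it chooses a uniform cell $j$ and outputs
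$$(x_j,\sigma_{i(j)})\text{ with probability }\tfrac23,\qquad(a_{j,0},0)\text{ and }(a_{j,1},1)\text{ with probability }\tfrac16\text{ each.}$$

Private sets avoid marked points, so by (G3) the hypothesis $h_{\sigma,\omega}$ has zero 0-1 error. Its robust risk is
$$\bar\eta=\frac{2p}{3N}\,\big|\{j:b_j\ne\sigma_{i(j)}\}\big|.$$
Thus $\eta\le\bar\eta\le p$ and $\mathbb E\bar\eta=p/3$.

*An upper bound on the expected loss.* Let $f$ be the learner's output, and define
$$L_j=\tfrac23\ell_{\mathcal U}(f;x_j,\sigma_{i(j)})+\tfrac16\ell_{\mathcal U}(f;a_{j,0},0)+\tfrac16\ell_{\mathcal U}(f;a_{j,1},1),\qquad\bar L=\frac pN\sum_jL_j.$$
We have $\bar L\le\mathrm R_{\mathcal U}(f;\mathcal D)$ and $\bar L\le p$. So $\bar L-\alpha\bar\eta$ is at most $\epsilon$ when the learner succeeds, and is always at most $p$. Hence
$$\mathbb E[\bar L-\alpha\bar\eta]\le\epsilon+\delta p\le\gamma p/5.\tag{3}$$

*Hidden cells.* The *schedule* of the sample records, for each draw, which branch was taken, which cell was chosen, and which of that cell's three examples was output. It is independent of $(\sigma,\omega)$.

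Call cell $j$ *hidden* if no draw is the data point of $j$ and no labeled draw is a data point in block $i(j)$. This event depends only on the schedule, and
$$\Pr[j\text{ is not hidden}]\le\frac{p(m_u+m_l)}N+\frac{p\,m_l}n\le\frac\gamma5.$$

Fix a schedule in which $j$ is hidden. The sample is then a function of $(b_k,\kappa_k)_{k\ne j}$ and $(\sigma_i)_{i\ne i(j)}$. For each pair $\{j,k\}$ in a common group, we may generate the solution of (1) by drawing $\kappa_k(j)$ uniformly and solving for $\kappa_j(k)$. In this description $b_j$ affects no key other than $\kappa_j$. Therefore $(b_j,\sigma_{i(j)})$ is uniform on $\{0,1\}^2$ and independent of $f$.

*The loss in a hidden cell.* Condition also on $f$. By (G1), $f$ can be robustly correct on $(x_j,\sigma_{i(j)})$ only if
$$\sigma_{i(j)}=f(10j,0)\qquad\text{and}\qquad\sigma_{i(j)}=f(10j,2b_j-1).$$
There are two cases.

- Suppose $f$ is robustly correct on both anchors of cell $j$. Then $f(10j,2b_j-1)=b_j$ by (G1), so the two conditions hold together with probability $1/4$. Thus $\mathbb EL_j\ge\frac23\cdot\frac34=\frac12$.
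- Otherwise $f$ loses at least $\frac16$ on the anchors. The first condition holds with probability $1/2$, so $\mathbb EL_j\ge\frac16+\frac23\cdot\frac12=\frac12$.

Consequently $\mathbb E\bar L\ge\frac p2(1-\frac\gamma5)$, and
$$\mathbb E[\bar L-\alpha\bar\eta]\ge\frac p2-\frac{\gamma p}{10}-\Big(\frac32-\gamma\Big)\frac p3=\frac{7\gamma p}{30}>\frac{\gamma p}5.$$
This contradicts (3). ∎

**Proof of Corollary 3.5.** Take a single $(n,N,1)$-gadget. The dimension bounds are in Proposition 3.3.

By Proposition 3.3(1), one of the $2^n$ predictors $g_\sigma$ has robust risk at most $\eta$. Fact 2.3 then gives a supervised factor-1 learner with $O(n)$ labels. The supervised lower bound and Part 3 follow from Theorem 3.4 and $n\le N$.

The gadget has $N(2^N+2)$ marked points. So Theorem 4.4 applies with $s=1$ and $\log K=O(N)$, which gives Part 2. ∎

## B Proofs for Section 4

We use Sauer's lemma in the following form. A subset of $\{0,1\}^m$ of VC dimension at most $s$, where $1\le s\le m$, has at most $(em/s)^s$ elements.

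**Proof of Lemma 4.2.** Set
$$k=512s-1,\qquad r=\Big\lceil32\log\frac{4e}\beta\Big\rceil,\qquad q=rk,\qquad u=\Big\lceil\frac{q\log(2K)}\beta\Big\rceil.$$

If $A\subseteq V$ contains no conflicting pair, let $f_A$ be the indicator function of $\bigcup_{(x,1)\in A}\mathcal U(x)$. It is robustly correct on all of $A$. We consider only learners that output such predictors. There are finitely many deterministic learners of this kind.

*Step 1: reduction to a prior.* It suffices to find, for every finitely supported prior on admissible pairs, a deterministic learner with average risk at most $1/16$.

To see this, associate with each admissible pair its vector of expected risks, indexed by the deterministic learners. The statement about priors says that the convex hull of these vectors misses the open orthant in which all coordinates exceed $1/16$. A separating hyperplane has a nonzero normal vector with nonnegative entries. Normalizing that vector gives the required mixture $\mathcal W$.

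So fix a prior and draw $(\mu,P)$ from it. Given $(\mu,P)$, independently draw $X_1,\dots,X_u\sim\mu$ and $Z_0,Z_1,\dots,Z_q\sim P$. Write $Z=(Z_1,\dots,Z_q)$. The example $Z_0$ is the test example. The information quantities below are taken in the joint law, without conditioning on $(\mu,P)$.

*Step 2: after some unlabeled points, $Z$ says little about $Z_0$.* By the chain rule,
$$\sum_{t=0}^{u-1}I(X_{t+1};Z\mid X_1,\dots,X_t)\le H(Z)\le q\log(2K).$$
Hence there is a $t<u$ such that $S=(X_1,\dots,X_t)$ satisfies $I(X_{t+1};Z\mid S)\le\beta$.

By admissibility, $\mu=\beta P_{\mathcal X}+(1-\beta)\mu'$ for some distribution $\mu'$. Toss an independent coin $J$ with $\Pr[J=1]=\beta$. If $J=1$, set $(X',Y')=Z_0$. If $J=0$, draw a fresh $X'\sim\mu'$ and set $Y'=\star$.

Then $(S,Z,X')$ has the same law as $(S,Z,X_{t+1})$. Moreover $Y'$ determines $J$, and
$$H(Y')\le H(J)+\beta\le\beta\log\frac{2e}\beta.$$
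Since $J$ is independent of $(S,Z,Z_0)$,
$$\beta\,I(Z_0;Z\mid S)\le I(X',Y';Z\mid S,J)\le I(X',Y';Z\mid S)\le I(X';Z\mid S)+H(Y').$$
The right side is at most $\beta\log\frac{4e}\beta$. Thus $I(Z_0;Z\mid S)\le\log\frac{4e}\beta$.

Split $Z$ into $r$ consecutive batches of size $k$. By the chain rule, some batch $B$ satisfies
$$I(Z_0;B\mid\Xi)\le\tfrac1{32},\tag{4}$$
where $\Xi$ consists of $S$ and the batches before $B$. The learner will depend only on $\Xi$.

*Step 3: the predictor.* Fix a value $\xi$ of $\Xi$ that has positive probability. Let $\pi$ be the conditional law of $Z_0$.

Choose weights $\lambda_e\ge0$ on the conflicting pairs $e\subseteq V$ to maximize $\sum_e\lambda_e$, subject to $\sum_{e\ni v}\lambda_e\le\pi(v)$ for every $v\in V$. Let $\nu_\xi=2\sum_e\lambda_e$, and let $A_\xi$ be the set of $v$ whose constraint is strict.

By maximality, $A_\xi$ contains no conflicting pair. The constraints outside $A_\xi$ are tight, so $\pi(V\setminus A_\xi)\le\nu_\xi$. The learner outputs $f_{A_\xi}$. Its conditional probability of a robust error on $Z_0$ is at most $\nu_\xi$.

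*Step 4: a large matching forces large information.* Continue to condition on $\Xi=\xi$. The example $Z_0$ and the $k$ examples of $B$ form an exchangeable sequence, and each has law $\pi$. Index them by $0,1,\dots,k$.

Process each of them independently as follows. Given an example $v$, select a conflicting pair $e\ni v$ with probability $\lambda_e/\pi(v)$, and output $(E,Y)=(e,\text{label of }v)$. With the remaining probability output $(E,Y)=(\bot,0)$. This gives an exchangeable sequence $(E_i,Y_i)_{i=0}^k$.

For every conflicting pair $e$ and each label $y$, we have $\Pr[E_0=e,\,Y_0=y]=\lambda_e$. Therefore
$$H(Y_0\mid E_0)=\nu_\xi.\tag{5}$$

Fix $\mathbf E=(E_0,\dots,E_k)$, and consider the set of vectors $y\in\{0,1\}^{k+1}$ with two properties:

- $y_i=0$ whenever $E_i=\bot$;
- some $h\in\mathcal H$ is robustly correct, for every $i$ with $E_i\ne\bot$, on the member of $E_i$ with label $y_i$.

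By admissibility, $(Y_0,\dots,Y_k)$ lies in this set. A shattered set of coordinates gives a shattered sequence of conflicting pairs, so the set has VC dimension at most $s$. By Sauer's lemma,
$$H(Y_0,\dots,Y_k\mid\mathbf E)\le s\log(512e).$$
Expand the left side by the chain rule. By exchangeability, and because conditioning reduces entropy, each of the $k+1=512s$ terms is at least $H(Y_0\mid\mathbf E,Y_1,\dots,Y_k)$. Hence
$$H(Y_0\mid\mathbf E,Y_1,\dots,Y_k)\le\frac{\log(512e)}{512}<\frac1{32}.\tag{6}$$

By (5), (6) and data processing,
$$\nu_\xi-\tfrac1{32}\le I\big(Y_0;(E_i,Y_i)_{i\ge1}\mid E_0\big)\le I\big((E_0,Y_0);(E_i,Y_i)_{i\ge1}\big)\le I(Z_0;B\mid\Xi=\xi).$$
Averaging over $\xi$ and using (4) bounds the learner's average risk by $\frac1{32}+\frac1{32}=\frac1{16}$. ∎

**Proof of Lemma 4.3.** *Sizes.* We have $T=O(\log\frac2\epsilon)$ and $q=O(s\log\frac2\epsilon)$. The algorithm draws $T\rho(u+m_0)$ unlabeled points, which is within the stated bound. Also $|\mathcal L_t|\le(\rho+1)(2m_0)^q$, so
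$$\log|\mathcal L|\le Tq\log(2m_0)+T\log(\rho+1).$$
The first term is $O(s\log^3\frac{2s}\epsilon)$. The second is at most $T^2+\log^2(\rho+1)=O(T^2+\rho)$. Together they give the bound on the list size.

*One round.* Let $\mu$ be the marginal of $\mathcal D$, with unstable points replaced by $\bot$. Fix any $P$ such that $(\mu,P)$ is $\beta$-admissible. We claim that
$$\Pr\Big[\min_{f\in\mathcal L_t}\mathrm R_{\mathcal U}(f;P)>\tfrac18\Big]\le\frac\delta{2T}.\tag{7}$$

Consider one repetition. For the analysis, accept each pool point $x\ne\bot$ with label $y$ with probability $\beta P(x,y)/\mu(x)$. The number of accepted points is binomial with mean $\beta m_0\ge2q$. By Chebyshev's inequality it is at least $q$ with probability at least $1-2/q\ge1/2$.

Given this event, the first $q$ accepted examples form a sample $Z\sim P^q$, independent of $X$ and of the seed. The predictor $\mathcal W(X,Z)$ belongs to $\mathcal L_t$. By Lemma 4.2 and Markov's inequality, its robust risk on $P$ is at most $1/8$ with probability at least $1/2$.

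So each repetition succeeds with probability at least $1/4$. Since $(3/4)^\rho\le\delta/(2T)$, this proves (7).

*Boosting.* Because $V$ is finite, some $h\in\mathcal H$ has robust risk exactly $\eta$. Let $G\subseteq V$ be the set of examples on which $h$ is robustly correct, so that $\mathcal D(G)=1-\eta$.

Start with weights $w_1\equiv1$ on $G$. In round $t$, put $\Phi_t=\sum_{v\in G}\mathcal D(v)w_t(v)$ and proceed as follows.

1. *Discard* the examples with $w_t(v)>\Phi_t/(3\beta)$ by setting their weights to zero. Their $\mathcal D$-mass is at most $3\beta$. Call the new weights $w_t'$, and let $\Phi_t'=\sum_{v\in G}\mathcal D(v)w_t'(v)$.
2. If $\Phi_t'\le\Phi_t/3$, let $f_t$ be the constant predictor $0$. Otherwise define $P_t(v)=\mathcal D(v)w_t'(v)/\Phi_t'$ on $G$, and let $f_t$ minimize $\mathrm R_{\mathcal U}(\cdot\,;P_t)$ over $\mathcal L_t$.
3. Set $w_{t+1}(v)=w_t'(v)/4$ if $f_t$ is robustly correct on $v$, and $w_{t+1}(v)=w_t'(v)$ otherwise.

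Whenever $P_t$ is defined, $P_t(v)\le\mathcal D(v)/\beta$, so $(\mu,P_t)$ is $\beta$-admissible. Moreover, $P_t$ depends only on earlier rounds. By (7) and a union bound, with probability at least $1-\delta/2$ we have $\mathrm R_{\mathcal U}(f_t;P_t)\le1/8$ in all such rounds. Assume this event.

In such a round, $\Phi_{t+1}\le(\frac18+\frac78\cdot\frac14)\Phi_t'\le\frac38\Phi_t$. In any other round, $\Phi_{t+1}\le\frac13\Phi_t$. Hence $\Phi_{T+1}\le(3/8)^T$.

Let $f=\mathrm{Majority}(f_1,\dots,f_T)\in\mathcal L$. Suppose $v\in G$ is never discarded and $f$ is not robustly correct on $v$. Then at most $T/2$ of the $f_t$ are robustly correct on $v$, so $w_{T+1}(v)\ge2^{-T}$. The total mass of such examples is therefore at most $2^T(3/8)^T\le\epsilon/4$.

The discarded examples have total mass at most $3\beta T=\epsilon/4$. Thus $\mathrm R_{\mathcal U}(f;\mathcal D)\le\eta+\epsilon/2$. ∎

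**Proof of Theorem 4.4.** The list $\mathcal L$ is independent of the labeled sample. Apply Lemma 4.3 and Fact 2.3, and take a union bound. ∎

**Proof of Theorem 4.5.** Take a single $(n,sL,s)$-gadget. It has $sL(2^L+2)$ marked points. This is at most $2^{3L}$, because $s\le2^L$, $\ L\le2^{L-1}$ and $2^L+2\le2^{L+1}$. Proposition 3.3 gives the bounds on the dimensions and on the number of stable points.

If $m_l\le cn/2$, then Theorem 3.4 and $n\le sL$ give
$$m_u>c\,sL-\frac{cn}2\ge\frac{c\,sL}2=\frac{\gamma^2s\log K}{600\,\epsilon}.\qquad∎$$

## C Proofs for Section 5

**Proof of Theorem 5.1.** For each integer $\tau\ge1$, take an $(n_\tau,N_\tau,1)$-gadget with
$$n_\tau=\min\{\varphi(\tau),\tau\},\qquad N_\tau=n_\tau\lceil\tau/n_\tau\rceil\in[\tau,2\tau].$$
Let $\mathcal H_\varphi$ be the class generated by all these gadgets. The dimension bounds follow from Proposition 3.3.

*Part 1.* Fix $t$. Split $\mathcal H_\varphi$ into $\mathcal H_{\le t}$ and $\mathcal H_{>t}$ according to the index of the gadget.

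The class $\mathcal H_{\le t}$ has $\mathrm{RS}_{\mathcal U}\le1$, and it has at most $2t^2(2^{2t}+2)=2^{O(t)}$ stable points. Apply Lemma 4.3 to it. From $\tilde O(t/\epsilon)$ unlabeled examples we obtain a list $\mathcal L$ with
$$\log|\mathcal L|=O\big(\log^3\tfrac2\epsilon+\log\tfrac1\delta\big).$$
With probability at least $1-\delta/2$, this list contains a predictor whose robust risk exceeds the best in $\mathcal H_{\le t}$ by at most $\epsilon/2$.

Every gadget of index $\tau>t$ has $n_\tau\le\varphi(t)$ blocks. By Proposition 3.3(1), each member of $\mathcal H_{>t}$ has robust risk at least that of some predictor in
$$\mathcal G=\{g_\sigma:\sigma\in\{0,1\}^{\varphi(t)}\}.$$

Thus, with probability at least $1-\delta/2$, the list $\mathcal L\cup\mathcal G$ contains a predictor of robust risk at most $\eta+\epsilon/2$. Fact 2.3 gives the stated number of labels.

*Part 2.* Suppose $m_u+m_l\le ct$. Since $t\le N_t$, Theorem 3.4 applied to the gadget of index $t$ gives $m_l>c\min\{\varphi(t),t\}$. As $m_l\le ct$, it follows that $m_l>c\,\varphi(t)$. ∎

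**Proof of Theorem 5.2.** Let $t_0$ be the least value of $m_u+m_l$ on $M$. Define
$$\varphi(t)=\begin{cases}t_0,&t<t_0,\\ \min\{l:\ 1\le l\le t,\ (t-l,l)\in M\},&t\ge t_0.\end{cases}$$
The minimum exists because monotonicity gives $(0,t)\in M$ for $t\ge t_0$. Monotonicity also shows that $\varphi$ is non-increasing and that
$$(m_u,m_l)\in M\iff m_l\ge\varphi(m_u+m_l).\tag{8}$$

Take $\mathcal H=\mathcal H_\varphi$. By Theorem 5.1(1), there is an integer $C_0=C_0(\epsilon,\delta)$ such that $(C_0t,C_0\varphi(t))\in\mathcal M_1(\mathcal H)$ for all $t$. Let $C=\max\{2C_0,\lceil1/c\rceil\}$.

Suppose $(m_u,m_l)\in M$, and put $t=m_u+m_l$. By (8), $\varphi(t)\le m_l\le t$. So $(Cm_u,Cm_l)$ has at least $C_0\varphi(t)$ labels and at least $C_0t+C_0\varphi(t)$ examples in total. Since $\mathcal M_1(\mathcal H)$ is monotone, it contains this pair.

Suppose $(m_u,m_l)\in\mathcal M_\alpha(\mathcal H)$, and put $t=C(m_u+m_l)$. Then $m_u+m_l\le ct$, so Theorem 5.1(2) gives $Cm_l>Cc\,\varphi(t)\ge\varphi(t)$. By (8), $(Cm_u,Cm_l)\in M$. ∎
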